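# Sharp Limits of Fairness-Aware PAC Learning from Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often trained on data that cannot be fully trusted. Konstantinov and Lampert showed that corrupting an $\alpha$ fraction of the sample costs $\Theta(\alpha)$ in risk and $\Theta(\alpha/p_0)$ in fairness, where $p_0$ is the frequency of the rarer protected group. Their lower bounds concern proper learners and specially built hypothesis spaces, and are up to a factor of 24 below their upper bound for the weighted objective. We determine the limit exactly. For the objective "risk $+\,\lambda\cdot$unfairness", the optimal excess of a proper learner is $\eta(1+\lambda/p_0)$ whenever $\eta\le p_0$, where $\eta=\alpha/(1-\alpha)$ for malicious noise and $\eta=2\alpha$ for nasty noise. We also find the optimal rate of convergence to this value. For rich hypothesis spaces and small malicious noise, we show that randomized improper learners cannot improve even the leading constant, unless a constant classifier already does. Finally, for demographic parity, we determine the accuracy-fairness trade-off of classifiers that see the protected attribute, up to an additive $O(\alpha)$.

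## 1 Introduction

A fairness guarantee is useful only if it holds on the population to which a model is applied. When part of the training data is unreliable, a model can look fair during training and still discriminate after deployment. Konstantinov and Lampert (2022) quantified this for demographic parity and equal opportunity. For small $\alpha$ and a rare group of frequency $p_0$, they placed the unavoidable excess of the $\lambda$-weighted objective between roughly
$$\alpha+\frac{\lambda\alpha}{2p_0}\qquad\text{and}\qquad 3\alpha+\frac{12\lambda\alpha}{p_0}.$$

Later work suggests that their lower bound could be a consequence of requiring deterministic outputs from the hypothesis space. Blum et al. (2024) used randomized classifiers to enforce parity on the corrupted distribution at an accuracy cost of only $O(\alpha)$. Blanc (2026) showed that randomization halves the optimal error of realizable learning under malicious noise. We therefore ask for the exact limit, and for how much of it survives when the learner may output anything.

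**Contributions.** Let $\eta$ be as in the abstract and let $\Lambda=\eta(1+\lambda/p_0)$. Our main result is that, under mild conditions on the parameters, the minimax excess of proper learning over spaces of VC dimension $d$ is
$$\Lambda+\Theta\Big(\sqrt{d/n}+\lambda\sqrt{d/(p_0n)}\Big)\tag{1}$$
for both fairness notions and both adversaries (Theorems 1, 2 and 7). The first term is exact and the second has no logarithmic slack. We also determine exactly which component-wise guarantees are attainable (Theorems 3 and 9).

We then drop the restriction to proper learners and special spaces. Under malicious noise, for half-planes and for every space of large enough finite VC dimension, the optimal excess of randomized improper learners is $(1-o(1))\min\{\Lambda,m\}$ as $\alpha\to0$. Here $m$ is the risk of a trivial classifier (Theorem 4). For demographic parity, the same value is correct within a factor of 4 for every space of finite VC dimension that is not contained in a pair $\{h,1-h\}$ (Theorem 5).

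Seeing the protected attribute at prediction time does help. With group frequencies $p_0,p_1$, the optimal excess risk at which a demographic parity gap $b$ can be guaranteed on the clean distribution is $\Phi(b)\pm O(\alpha)$, where
$$\Phi(b)=\frac12\sum_{a\in\{0,1\}}p_a\Big(1-\frac{2bp_a}{\eta}\Big)_+\tag{2}$$
(Theorems 6 and 10).

Our optimal learners use the clean group frequencies, as do the component-wise learners of Konstantinov and Lampert. Under malicious noise, not knowing them costs at most a factor of 2 in $\Lambda$ (Proposition 8).

## 2 Related work

**Fairness in classification.** We study demographic parity (Calders et al., 2009) and equal opportunity (Hardt et al., 2016). Group-wise randomized post-processing appears in the latter paper. Our concentration argument conditions on group membership, following Woodworth et al. (2017).

**Fairness and data corruption.** The closest work is Konstantinov and Lampert (2022), whose model and objectives we adopt. They left open sample-optimal rates, tightness under nasty noise, and whether a factor $1-p_0/p_1$ in one of their lower bounds is necessary. We address all three.

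Celis et al. (2021) treat ratio-type fairness measures, with an extension to nasty noise. Under an assumption on the optimal classifier, they obtain excess risk $2\alpha$ and a fairness violation linear in $\alpha$, together with lower bounds that match up to constants. Like them, we use risk minimization under a relaxed fairness constraint.

Blum et al. (2024) mix a hypothesis with a biased coin in each group, and our attribute-aware classifier has this form. They impose fairness on the *corrupted* distribution, whereas we measure it on the clean one. Agarwal et al. (2025) show that the accuracy of the randomized fair Bayes classifier is stable under malicious perturbations. To our knowledge, neither (1) nor (2) was previously known.

**Learning against an adversary.** Without fairness, the optimal error of deterministic hypotheses is $\alpha/(1-\alpha)$ for malicious noise (Valiant, 1985; Kearns and Li, 1993) and $2\alpha$ for nasty noise (Bshouty et al., 2002). The term $\eta$ in $\Lambda$ is thus classical for proper learners. All our lower bounds use the method of induced distributions of Kearns and Li. In the realizable case, randomized hypotheses reduce the two errors to $\alpha/(2(1-\alpha))$ and $3\alpha/2$ (Cesa-Bianchi et al., 1999; Blanc, 2026).

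## 3 Preliminaries

### 3.1 Fairness-aware learning

Examples $(X,A,Y)$ lie in $\mathcal X\times\{0,1\}\times\{0,1\}$, where $\mathcal X$ is infinite and $A$ is the protected attribute. Put
$$E_a=\{A=a\}\ \text{ for demographic parity (DP)},\qquad E_a=\{A=a,Y=1\}\ \text{ for equal opportunity (EO)}.$$
Fix $0<p_0\le p_1$, and let $\mathcal P$ be the set of distributions with $P(E_a)=p_a$.

A randomized classifier is a function $f:\mathcal X\times\{0,1\}\to[0,1]$, giving the probability of predicting 1. Its risk, group rates and unfairness are
$$\mathcal R(f)=\mathbb E|f(X,A)-Y|,\qquad \gamma_a(f)=\mathbb E[f(X,A)\mid E_a],\qquad \mathcal D(f)=|\gamma_0(f)-\gamma_1(f)|.$$
These always refer to the clean distribution, which we display as a second argument when needed.

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ satisfy the usual measurability conditions. A learner is *proper* if it outputs a member of $\mathcal H$. It is *blind* if it outputs any randomized classifier that depends only on $x$, and *aware* if it outputs any randomized classifier. Learners may use internal randomness. Unless stated otherwise, they know $\alpha,\lambda,p_0,p_1$.

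Set $\pi=1/2$ for DP and $\pi=p_0+p_1$ for EO, and let $m=\min\{\pi,1-\pi\}$. The *trivial classifier* is a fair coin for DP and the majority label for EO. It has risk $m$ and unfairness 0 under every $P\in\mathcal P$.

### 3.2 Learning against an adversary

Fix $\alpha\in(0,1/2)$. A clean sample of size $n$ is drawn from $P$, and a set $\mathfrak M$ of indices is marked. An adversary with full knowledge then replaces the marked points arbitrarily. In the *malicious* model, indices are marked with probability $\alpha$, independently of each other and of the data. In the *nasty* model, the adversary chooses $\mathfrak M$ after seeing the data, subject only to $|\mathfrak M|\sim\mathrm{Bin}(n,\alpha)$. Define
$$(\eta,\kappa)=\begin{cases}\big(\frac{\alpha}{1-\alpha},\,1-\alpha\big)&\text{malicious},\\ (2\alpha,\,1)&\text{nasty},\end{cases}\qquad \rho=\frac{\eta}{p_0},\qquad \Lambda=\eta+\lambda\rho .$$
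**Each result covers both fairness notions and both adversaries unless it says otherwise.**

### 3.3 Multi-objective learning

For $\lambda\ge0$, the excess of the weighted objective is
$$\mathcal E(f)=\mathcal R(f)+\lambda\mathcal D(f)-\inf_{h\in\mathcal H}\big(\mathcal R(h)+\lambda\mathcal D(h)\big).$$
When some $h^*\in\mathcal H$ minimizes both $\mathcal R$ and $\mathcal D$ over $\mathcal H$, we also consider the vector
$$\mathbf L(f)=\big(\mathcal R(f)-\mathcal R(h^*),\ \mathcal D(f)-\mathcal D(h^*)\big).$$

## 4 Lower bounds

The results of this section are proved in Appendix A.

### 4.1 Pareto lower bounds

**Theorem 1.** *Suppose $\eta\le p_1$ for DP, or $\eta\le1-p_1$ for EO. There is a two-element space $\mathcal H$ with the following property. For every proper learner and every $n$, there are $P\in\mathcal P$, an adversary and $h^*\in\mathcal H$ with $\mathcal R(h^*)=\mathcal D(h^*)=0$, such that with probability at least $1/2$ the output $\hat h$ satisfies*
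$$\mathcal R(\hat h)=\eta\qquad\text{and}\qquad\mathcal D(\hat h)=\min\{\rho,1\}.$$

The assumption holds whenever $\eta\le p_0$. In that case the construction places all the mass that the adversary can hide inside the rarer group. The next result shows that sampling error adds to this loss.

**Theorem 2.** *Suppose $\rho\le1/2$ and, for EO, $p_0+p_1\le1/2$. Let $d\ge2$ and $n\ge d/p_0$. There is a space $\mathcal H$ of VC dimension $d$ such that, for every proper learner, some $P\in\mathcal P$ and some adversary give, with probability at least $1/10$,*
$$\mathcal E(\hat h)\ge\Lambda+\frac1{96}\Big(\sqrt{d/n}+\lambda\sqrt{d/(p_0n)}\Big).$$

### 4.2 Hurting one objective without affecting the other

**Theorem 3.** *Suppose $\rho\le1/2$ and, for EO, $2\eta\le1-p_0-p_1$. For each statement below there is a two-element space $\mathcal H$ such that, for every proper learner and every $n$, some $P\in\mathcal P$ and some adversary make it true with probability at least $1/2$.*

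*(a) Both hypotheses have the same risk, and $\mathcal D(\hat h)-\min_{\mathcal H}\mathcal D=\rho$.*

*(b) One hypothesis minimizes both objectives, and $\mathbf L(\hat h)\in\{(2\eta,0),(0,2\rho)\}$.*

**Discussion.** For EO, Konstantinov and Lampert proved (a) with $\frac\rho2(1-p_0/p_1)$ in place of $\rho$, a bound that vanishes for balanced groups. Part (a) confirms their suspicion that the last factor is unnecessary. By Lemma 11 below, the value $\rho$ is best possible.

### 4.3 Lower bounds for randomized and improper learners

**Theorem 4.** *Consider malicious noise. Let $k\ge2$ be an integer with $k\rho\le m$, and put $\eta'=(1-\frac1k)\eta$ and $\rho'=(1-\frac1k)\rho$. Let $\mathcal H$ be any space of VC dimension at least $k+2$, or the half-planes in $\mathbb R^2$.*

*There are $P_1,\dots,P_k\in\mathcal P$, corresponding adversaries, and $h_j\in\mathcal H$ with $\mathcal D(h_j,P_j)=0$, such that for every $n$ and every blind learner with output $f$, the averages*
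$$r=\frac1k\sum_j\mathbb E\big[\mathcal R(f,P_j)-\mathcal R(h_j,P_j)\big],\qquad b=\frac1k\sum_j\mathbb E\,\mathcal D(f,P_j)$$
*satisfy*
$$r\ge\eta'+(m-k\rho)(1-b/\rho')_+ .\tag{3}$$
*Consequently $\mathbb E\,\mathcal E(f)\ge\min\{(1-\frac1k)\Lambda,\ m-k\rho\}$ under some $P_j$.*

**Discussion.** If $\rho\le m/4$ and $\mathcal H$ permits $k=\lceil\sqrt{m/\rho}\,\rceil$, the bound is at least
$$\big(1-2\sqrt{\rho/m}\big)\min\{\Lambda,m\}.$$
A proper learner attains $\Lambda$ by Theorem 7, and the trivial classifier attains $m$. So one of these two is optimal to leading order among all blind learners. The case $\lambda=0$ shows that the factor of 2 gained by randomization in the realizable setting (Blanc, 2026) is unavailable in the agnostic setting.

For DP, a bound of the same order holds for almost every hypothesis space.

**Theorem 5.** *Consider DP with $\rho\le1/4$. Suppose $\mathcal H$ contains $h,h'$ with $h'\notin\{h,1-h\}$. For every blind learner and every $n$, some $P\in\mathcal P$ and some adversary give $\mathbb E\,\mathcal E(f)\ge\frac14\min\{\Lambda,1\}$.*

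The condition on $\mathcal H$ is necessary. If it fails, $\mathcal D$ is constant on $\mathcal H$, and empirical risk minimization has excess at most $\eta+o(1)$ for every $\lambda$.

We now turn to aware learners, with $\Phi$ as in (2).

**Theorem 6.** *Consider DP with $\rho\le1/2$, and let $\mathcal H$ have VC dimension at least 3. Fix $n$. Suppose an aware learner satisfies $\mathbb E\,\mathcal D(f)\le b$ against every adversary, for every $P\in\mathcal P$ under which some $h^*\in\mathcal H$ has $\mathcal D(h^*)=0$. Then, for one such $P$ and $h^*$ and some adversary,*
$$\mathbb E\,\mathcal R(f)-\mathcal R(h^*)\ge\Phi(b)-\eta .$$

**Discussion.** Parity on the corrupted distribution costs $O(\alpha)$ in accuracy (Blum et al., 2024). In contrast, exact parity on the clean distribution costs at least $\frac12-\eta$, however small $\alpha>0$ is. Moreover, if $\eta$ and the excess risk are $o(p_0)$, then $b\ge(\frac12-o(1))\rho$. The dependence on $1/p_0$ therefore persists for all sufficiently accurate learners.

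## 5 Upper bounds

The results of this section are proved in Appendix B. Let $\mathcal H$ have VC dimension $d<\infty$, let $\delta\in(0,1)$, and assume $np_0\ge d+\log(2/\delta)$. Unless stated otherwise, assume $\eta\le p_0$. With $C$ the universal constant of Lemma 11, put
$$\varepsilon=C\sqrt{\frac{d+\log(2/\delta)}n},\qquad\eta_n=\eta+\varepsilon,\qquad\rho_n=\rho+\frac{\varepsilon}{\sqrt{p_0}}.$$
From the corrupted sample $(x_i,a_i,y_i)_{i\le n}$ we form the centered estimates
$$\hat{\mathcal R}(h)=\frac12+\frac1{\kappa n}\sum_i\Big(\mathbb 1\{h(x_i)\ne y_i\}-\frac12\Big),$$
$$\hat\gamma_a(h)=\frac12+\frac1{\kappa np_a}\sum_{i:\,(a_i,y_i)\in E_a}\Big(h(x_i)-\frac12\Big),\qquad\hat{\mathcal D}(h)=|\hat\gamma_0(h)-\hat\gamma_1(h)|.$$

### 5.1 Upper bounds on the weighted objective

**Theorem 7.** *For every $P\in\mathcal P$ and every adversary, with probability at least $1-\delta$, every minimizer $\hat h$ of $\hat{\mathcal R}+\lambda\hat{\mathcal D}$ over $\mathcal H$ satisfies*
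$$\mathcal E(\hat h)\le\Lambda+\varepsilon\big(1+\lambda/\sqrt{p_0}\big).$$
*If instead $\eta>p_0$, every minimizer of $\hat{\mathcal R}$ has $\mathcal E(\hat h)\le\eta+\lambda+\varepsilon$ with the same probability.*

Together with Theorem 2, this proves (1). Together with Theorem 1, it shows that the irreducible excess is exactly $\eta+\lambda\min\{\rho,1\}$ throughout the range of that theorem. For DP under malicious noise, this range includes all $p_0$ and all $\alpha\le1/3$. The first minimizer can be computed without knowing $\alpha$, since $1/\kappa$ is a common factor.

The group frequencies can also be estimated from the corrupted data.

**Proposition 8.** *Consider malicious noise with $\eta<p_0$, and let $n\to\infty$ with the other parameters fixed. The following hold with probability tending to 1.*

*(a) The learner of Konstantinov and Lampert, which minimizes the ordinary empirical version of $\mathcal R+\lambda\mathcal D$, has $\mathcal E\le2\Lambda+o(1)$.*

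*(b) Let $N_a$ count the observed points in $E_a$. Replacing $p_a$ by $N_a/(\kappa n)-\eta$ in the learner of Theorem 7 gives*
$$\mathcal E\le\eta+\lambda\eta\Big(\frac1{p_0-\eta}+\frac1{p_1-\eta}\Big)+o(1).$$

When $\eta\ll p_0\ll p_1$, part (b) recovers the optimal constant using only $\alpha$.

### 5.2 Component-wise upper bounds

A learner whose constraint set is empty returns an arbitrary hypothesis.

**Theorem 9.** *For every $P\in\mathcal P$ and every adversary, the following hold with probability at least $1-\delta$.*

*(a) Let $\hat h_\tau$ minimize $\hat{\mathcal R}$ subject to $\hat{\mathcal D}\le\tau+\rho_n/2$. If $h\in\mathcal H$ has $\mathcal D(h)\le\tau$, then $\mathcal R(\hat h_\tau)\le\mathcal R(h)+\eta_n$ and $\mathcal D(\hat h_\tau)\le\tau+\rho_n$.*

*(b) Suppose $h^*$ minimizes both objectives. Minimizing $\hat{\mathcal R}$ subject to $\hat{\mathcal D}\le\min_{\mathcal H}\hat{\mathcal D}+\rho_n$ gives $\mathbf L\preceq(\eta_n,2\rho_n)$. Minimizing $\hat{\mathcal D}$ subject to $\hat{\mathcal R}\le\min_{\mathcal H}\hat{\mathcal R}+\eta_n$ gives $\mathbf L\preceq(2\eta_n,\rho_n)$.*

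Theorem 1 shows that both constants in (a) are optimal. For (b), combine Theorems 1 and 3(b). Under the assumptions of the latter, proper learners can guarantee $\mathbf L\preceq(r+o(1),b+o(1))$ with high probability on all spaces of finite VC dimension **if and only if**
$$(r,b)\succeq(\eta,2\rho)\qquad\text{or}\qquad(r,b)\succeq(2\eta,\rho).$$
The earlier guarantee for malicious noise was $\big(6\alpha,\ 24\alpha/(p_0+3\alpha)\big)$.

### 5.3 Upper bounds for randomized classifiers

**Theorem 10.** *Fix $b\ge0$. There are learners with the following guarantees. Each holds with probability at least $1-\delta$, against every adversary, whenever $P\in\mathcal P$ and $h^*\in\mathcal H$ satisfy $\mathcal D(h^*)=0$.*

*(a) A blind learner achieves $\mathcal D(f)\le b+\varepsilon/\sqrt{p_0}$ and*
$$\mathcal R(f)-\mathcal R(h^*)\le\eta+m(1-b/\rho)_++\varepsilon .$$

*(b) For DP, an aware learner achieves $\mathcal D(f)\le b+\varepsilon/\sqrt{p_0}$ and*
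$$\mathcal R(f)-\mathcal R(h^*)\le\Phi(b)+3\eta+2\varepsilon/\sqrt{p_0}.$$

Part (a) is the counterpart of (3), and part (b) matches Theorem 6 up to $4\eta$ in the limit. An aware learner can reach unfairness $\eta/(2p_0)$ at cost $O(\eta)$. Reaching $\eta/(2p_1)$ costs about $p_0/2$ when $p_0$ is small. Below that level the cost rises linearly to $1/2$.

### 5.4 Sketch of the upper bounds proofs

All the upper bounds follow from one estimate.

**Lemma 11.** *There is a universal constant $C$ such that the following holds with probability at least $1-\delta$. There are $t_0,t_1\ge0$ with $t_0+t_1\le1$ such that, for all $h\in\mathcal H$,*
$$|\hat{\mathcal R}(h)-\mathcal R(h)|\le\frac{\eta_n}2,\qquad|\hat\gamma_a(h)-\gamma_a(h)|\le\frac{\eta t_a}{2p_a}+\frac{\varepsilon}{4\sqrt{p_0}}.$$
*In particular $|\hat{\mathcal D}(h)-\mathcal D(h)|\le\rho_n/2$. The bound on the risk does not require $\eta\le p_0$.*

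The estimates have fixed denominators, so each corrupted point acts additively. Centering limits its contribution to $\pm\frac12$, and it can affect only one group. In effect, each estimate is the midpoint of an interval of values compatible with the contamination. Such intervals are classical; see Horowitz and Manski (1995).

## 6 Discussion

**Implications of the results.** When fairness is measured on the clean population, randomization does not remove the amplification of corruption by $1/p_0$. In the worst case, a blind classifier can avoid it only by losing a constant share of its accuracy advantage on the whole population. For DP, an aware classifier can confine this loss to the rarer group, which then bears the cost.

**Extensions to other fairness notions.** Suppose $\mathcal D$ is the largest gap $|\gamma_j-\gamma_l|$ over specified pairs from finitely many disjoint events determined by $(A,Y)$. This covers equalized odds and multiple groups. Let $p_0\ge\eta$ be the smallest frequency of an event involved. The irreducible excess of proper learning is again $\Lambda$. The upper bound needs only a larger union bound in Lemma 11. For the lower bound, use the first construction of Theorem 1 in the rarest event and put all other mass at $u$, exchanging the two labels if that event requires $Y=0$.

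**Remaining questions.** We have not determined the aware trade-off for EO, or the exact constant when the group frequencies are unknown. For blind randomized learners, our constant is sharp only for malicious noise and as $\rho/m\to0$.

## References

- S. Agarwal, A. Deshpande, R. Rajaraman, R. Sundaram. Optimal fair learning robust to adversarial distribution shift. ICML, 2025.
- G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
- A. Blum, P. Okoroafor, A. Saha, K. Stangl. On the vulnerability of fairness constrained learning to malicious noise. AISTATS, 2024.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
- N. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. Theoretical Computer Science, 2002.
- T. Calders, F. Kamiran, M. Pechenizkiy. Building classifiers with independency constraints. ICDM Workshops, 2009.
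- L. E. Celis, A. Mehrotra, N. Vishnoi. Fair classification with adversarial perturbations. NeurIPS, 2021.
- N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir, H. Simon. Sample-efficient strategies for learning in the presence of noise. JACM, 1999.
- M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- J. Horowitz, C. Manski. Identification and robustness with contaminated and corrupted data. Econometrica, 1995.
- M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM Journal on Computing, 1993.
- N. Konstantinov, C. H. Lampert. Fairness-aware PAC learning from corrupted data. JMLR 23, 2022. arXiv:2102.06004.
- A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.
- L. Valiant. Learning disjunctions of conjunctions. IJCAI, 1985.
- B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.

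## Appendix A. Lower bounds proofs

Write $[x,a,y]$ for the unit mass at $(x,a,y)$. All distributions in this appendix have finite support. The following lemma is the method of induced distributions (Kearns and Li, 1993; Bshouty et al., 2002).

**Lemma 12.** *Let the $\nu_j$ be probability measures.*

*(a) In the malicious model, suppose $P_j+\eta\nu_j$ does not depend on $j$. Then there are adversaries under which the law of the corrupted sample does not depend on $j$.*

*(b) In either model, suppose $P_j=M+\eta\nu_j$ for $j=0,1$ and a nonnegative measure $M$. Then there are adversaries under which both corrupted samples are i.i.d. from $\kappa M+\alpha(\nu_0+\nu_1)$. In particular, any two distributions at total variation distance $\eta$ can be made indistinguishable.*

*Proof.* (a) Replace the marked points by independent draws from $\nu_j$. The observed points are then i.i.d. from $(1-\alpha)(P_j+\eta\nu_j)$.

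(b) In the malicious model, replace the marked points by draws from $\nu_{1-j}$. In the nasty model, attribute each clean point to $M$ or to $2\alpha\nu_j$ according to its posterior probability. Mark each point of the second kind with probability $1/2$ and replace it by a draw from $\nu_{1-j}$. The marks are independent Bernoulli$(\alpha)$ variables, and the resulting law is as stated. For the last claim, take $M=\min\{P_0,P_1\}$. ∎

### A.1 Pareto lower bounds

Take distinct points $u,v,x_0,x_1$. Let $h_j$ equal 1 on $\{u,x_j\}$ and 0 elsewhere. Define
$$B=p_0[u,0,1]+p_1[u,1,1]+(1-p_0-p_1)[v,0,0],$$
whose last term vanishes for DP. For $\eta\le p_0$, put
$$P_j^\circ=B+\eta\big([x_j,0,1]-[u,0,1]\big)\in\mathcal P .$$

**Proof of Theorem 1.** Let $\mathcal H=\{h_0,h_1\}$. If $\eta\le p_0$, take $P_j=P_j^\circ$. If $\eta>p_0$ and the notion is EO, take
$$P_j=p_0[x_j,0,1]+(\eta-p_0)[x_{1-j},0,0]+p_1[u,1,1]+(1-p_1-\eta)[v,0,0].$$
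If $\eta>p_0$ and the notion is DP, choose $\theta\in(0,1]$ with $(1-\theta)p_0+\theta p_1=\eta$, and take
$$P_j=(1-\theta)\big(p_0[x_j,0,1]+p_1[u,1,1]\big)+\theta\big(p_0[v,0,0]+p_1[x_{1-j},1,0]\big).$$

In each case $P_j\in\mathcal P$, and under $P_j$ the hypothesis $h_j$ makes no errors and has equal group rates. The hypothesis $h_{1-j}$ has risk $\eta$, with $\gamma_1=1$ and $\gamma_0=(1-\rho)_+$.

The two distributions are at distance $\eta$. By Lemma 12, the learner's output can be made to have the same law under both. For some $j$ it equals $h_{1-j}$ with probability at least $1/2$. ∎

**Proof of Theorem 2.** We combine $P_j^\circ$ with Assouad's argument (Tsybakov, 2009). Let $k=d-1$ and add $k$ pairs of points $(z_{l,0},z_{l,1})$. Let $\mathcal H$ consist of the functions that equal 1 at $u$, at exactly one of $x_0,x_1$, at exactly one point of each new pair, and nowhere else. It has $2^d$ elements and VC dimension $d$.

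We use three variants. In each, we remove mass $q$ from $P_j^\circ$ as shown in the table. The assumptions ensure that this mass is available.

| Variant | $q$ | Mass removed | $T_{l,s}$ | $\omega$ |
|---|---|---|---|---|
| Fairness | $p_0/2$ | $q[u,0,1]$ | $[z_{l,s},0,1]$ | $1+\lambda/p_0$ |
| Risk, EO | $1/2$ | $q[v,0,0]$ | $[z_{l,1-s},0,0]$ | $1$ |
| Risk, DP | $1/2$ | $q\sum_ap_a[u,a,1]$ | $\frac12\sum_ap_a([z_{l,s},a,1]+[z_{l,1-s},a,0])$ | $1$ |

Put $\xi=\frac14\sqrt{k/(nq)}\le\frac12$. For $\sigma\in\{0,1\}^k$, obtain $P_{j,\sigma}\in\mathcal P$ by adding back
$$\frac q{2k}\sum_{l=1}^k\big((1+\xi)T_{l,\sigma_l}+(1-\xi)T_{l,1-\sigma_l}\big).$$

A hypothesis with $h(z_{l,s})=1$ is always right on $T_{l,s}$ and always wrong on $T_{l,1-s}$. In the fairness variant, $\mathcal D=\mathcal R/p_0$ on $\mathcal H$. In the risk variants, $\mathcal D(h)=\rho\,\mathbb 1\{h(x_j)=0\}$, since the modification changes both group rates equally. Hence in all variants
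$$\mathcal E(h)=\Lambda\,\mathbb 1\{h(x_j)=0\}+\omega q\xi\,W(h),\qquad W(h)=\tfrac1k\big|\{l:h(z_{l,\sigma_l})=0\}\big|.$$

By Lemma 12(b), the corrupted sample can be made i.i.d. from a law $Q_\sigma$ that does not depend on $j$. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(Q_\sigma^n\,\|\,Q_{\sigma'}^n)=\frac{n\kappa q\xi}{k}\log\frac{1+\xi}{1-\xi}\le\frac{3nq\xi^2}k=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/3$.

Draw $(j,\sigma)$ uniformly. Each coordinate of $\sigma$ is then guessed wrongly with probability at least $1/3$, so $\mathbb EW(\hat h)\ge1/3$. Since $W\le1$, we get $\Pr(W(\hat h)\ge1/6)\ge1/5$. The index $j$ is independent of $(\sigma,\hat h)$. Thus, with probability at least $1/10$,
$$\mathcal E(\hat h)\ge\Lambda+\frac{\omega}{24}\sqrt{kq/n},$$
and the same holds for some fixed $(j,\sigma)$.

As $k\ge d/2$, the last term is at least $\frac\lambda{48}\sqrt{d/(p_0n)}$ in the fairness variant and $\frac1{48}\sqrt{d/n}$ in the risk variants. Choose the variant with the larger bound. ∎

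### A.2 Hurting one objective without affecting the other

**Proof of Theorem 3.** In both parts we give two distributions in $\mathcal P$ at distance $\eta$, and the conclusion follows as in Theorem 1. All masses are nonnegative by the assumptions.

(a) Take a new point $w$, and let $\mathcal H=\{g_0,g_1\}$ with $g_i(u)=1$, $g_i(v)=0$ and $g_i(w)=i$. Put
$$P_j=B+V+\rho p_1\big([v,1,1]-[u,1,1]\big)+j\eta\big([v,0,1]-[u,0,1]\big),$$
where
$$V=\begin{cases}\frac\eta2\big([w,0,1]+[w,0,0]\big)-\eta[u,0,1]&\text{for DP},\\ \eta\big([w,0,1]+[w,0,0]-[u,0,1]-[v,0,0]\big)&\text{for EO}.\end{cases}$$
The labels at $w$ are balanced, so the two hypotheses have equal risk. Under $P_j$ we have $\gamma_1(g_i)=1-\rho$ and $\gamma_0(g_i)=1-\rho+(i-j)\rho$. Thus $\mathcal D(g_i,P_j)=\rho|i-j|$.

(b) Let $\mathcal H=\{h_0,h_1\}$ and $P_j=P_j^\circ+V'$, where
$$V'=\begin{cases}\eta\big([x_1,0,0]-[u,0,1]\big)&\text{for DP},\\ \eta\big([x_1,0,1]-[u,0,1]\big)+2\eta\big([x_1,0,0]-[v,0,0]\big)&\text{for EO}.\end{cases}$$
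Under $P_0$, both hypotheses have unfairness $\rho$, and $\mathcal R(h_1)-\mathcal R(h_0)=2\eta$. Under $P_1$, they have equal risk, while $\mathcal D(h_0)=2\rho$ and $\mathcal D(h_1)=0$. So $h_j$ minimizes both objectives under $P_j$, and $\mathbf L(h_{1-j})$ is as claimed. ∎

### A.3 Randomized and improper learners

**Proof of Theorem 4.** Choose points $u,v,x_1,\dots,x_k$ and hypotheses $h_j\in\mathcal H$ with
$$h_j(u)=1,\qquad h_j(v)=0,\qquad h_j(x_l)=\mathbb 1\{l\ne j\}.$$
Any shattered set of size $k+2$ will do. For half-planes, take $x_l=(l/k,l^2/k^2)$, $u=(0,1)$ and $v=(0,-2)$, and let $h_j$ be the open half-plane above the tangent to the parabola at $x_j$.

*Step 1: the distributions.* Let $\mu=k\rho'=(k-1)\rho\le m$. Define
$$U=\begin{cases}\frac{1-\mu}2\sum_ap_a\big([u,a,1]+[v,a,0]\big)&\text{for DP},\\ (1-\mu)\sum_ap_a[u,a,1]+(1-\pi-\pi\mu)[v,0,0]&\text{for EO},\end{cases}$$
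$$\bar P=U+\eta'\big([v,0,1]-[u,0,1]\big)+\rho'\sum_{l=1}^k\big(p_0[x_l,0,1]+(\pi-p_0)[x_l,1,1]+\pi[x_l,1,0]\big),$$
$$P_j=\bar P+\frac\eta k\sum_{l=1}^k[x_l,0,1]-\eta[x_j,0,1].$$
The measure $\bar P$ is nonnegative, because $p_0\le\pi$, $\pi\mu\le1-\pi$ and $\rho'\le\mu/2\le(1-\mu)/2$. It has total mass 1 and gives mass $p_a$ to $E_a$. The mass of $P_j$ at $(x_j,0,1)$ is $\eta'+\eta/k-\eta=0$.

Hence $P_j\in\mathcal P$, and $\bar P$ is the average of the $P_j$. Since $P_j+\eta[x_j,0,1]$ does not depend on $j$, Lemma 12(a) makes the law of the output $f$ independent of $j$.

*Step 2: the average distribution.* Under $\bar P$, each $x_l$ has balanced labels, and has conditional mass $\rho'$ in both $E_0$ and $E_1$. So the values $f(x_l)$ affect neither the risk nor the signed gap $G=\gamma_1-\gamma_0$. Explicitly, with $R_0=\pi\mu+\eta'$,
$$\mathcal R(f,\bar P)=R_0+(\pi-R_0)(1-f(u))+(1-\pi-R_0)f(v),\qquad G(f,\bar P)=\rho'\big(f(u)-f(v)\big).$$
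Since $R_0\le k\rho$, both coefficients in the risk are at least $m-k\rho\ge0$.

*Step 3: the comparators.* We have $\mathcal R(h_j,\bar P)=R_0$ and $G(h_j,\bar P)=\rho'$. Passing from $\bar P$ to $P_j$ moves mass $\eta'$ of positive examples in $E_0$ from a point that $h_j$ rejects to points that it accepts. Therefore $\mathcal R(h_j,P_j)=R_0-\eta'$ and $G(h_j,P_j)=0$.

*Step 4: averaging.* Let $s=\mathbb E[f(u)-f(v)]\le1$. On $\mathcal P$, both $\mathcal R$ and $G$ are linear in the distribution. Hence
$$r\ge\eta'+(m-k\rho)(1-s),\qquad b\ge\rho's,$$
which gives (3). Finally, the average of $\mathbb E\,\mathcal E(f)$ over $j$ is at least $r+\lambda b$. By (3), this is at least $\eta'+\min\{\lambda\rho',m-k\rho\}$. ∎

**Proof of Theorem 5.** The hypotheses $h,h'$ agree at some point and disagree at another. On these two points, one of them is constant and the other, call it $g$, is not. Name the points so that $g(u)=1$ and $g(v)=0$.

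Put $\Delta=\frac12\min\{\Lambda,1\}$. Under $P_0$, let $X$ be uniform on $\{u,v\}$, let $P_0(Y=g(X)\mid X)=\frac12+\Delta$, and let $A$ be independent of $(X,Y)$ with frequencies $p_a$. The mass at $(u,0,1)$ is at least $p_0/4\ge\eta$, so
$$P_1=P_0+\eta\big([v,0,1]-[u,0,1]\big)\in\mathcal P .$$
By Lemma 12, the output can be made to have the same law under both distributions.

For a blind $f$, write $s=f(u)-f(v)$. Under $P_0$ it has risk $\frac12-\Delta s$ and unfairness 0. Under $P_1$ it has risk $\frac12-\Delta s+\eta s$ and unfairness $\rho|s|$. Comparing with $g$ under $P_0$, and with the other hypothesis under $P_1$, gives
$$\mathcal E(f,P_0)\ge\Delta(1-s),\qquad\mathcal E(f,P_1)\ge(\Lambda-\Delta)s.$$
The average of the right-hand sides with weights $1-\Delta/\Lambda$ and $\Delta/\Lambda$ equals $\Delta(1-\Delta/\Lambda)\ge\Delta/2$, for every $s$. Taking expectations completes the proof. ∎

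**Proof of Theorem 6.** Let $\mathcal H$ shatter $\{u,v,w\}$. For weights $t_0,t_1\ge0$ with sum 1, to be chosen below, put $\rho_a=\eta t_a/p_a$ and $\omega=\rho_0+\rho_1\le\rho$.

Define $P_\pm\in\mathcal P$ as follows. The label is 1 at $u$, 0 at $v$, and a fair coin at $w$. The conditional probabilities of $(u,v,w)$ are
$$\Big(\frac{1-\omega\pm\rho_0}2,\frac{1-\omega\mp\rho_0}2,\omega\Big)\ \text{ given }A=0,\qquad\Big(\frac{1\mp\rho_1}2,\frac{1\pm\rho_1}2,0\Big)\ \text{ given }A=1 .$$
These are nonnegative since $\rho\le1/2$. The distance between $P_+$ and $P_-$ is $p_0\rho_0+p_1\rho_1=\eta$, so Lemma 12 applies.

Let $h_+,h_-\in\mathcal H$ take the values $(1,0,0)$ and $(1,0,1)$ on $(u,v,w)$. Under $P_\pm$, both group rates of $h_\pm$ equal $(1\mp\rho_1)/2$, and its risk is $p_0\omega/2$.

Put $s_a=\mathbb E[f(u,a)-f(v,a)]\in[-1,1]$. The expectations of $\gamma_0(f)-\gamma_1(f)$ under $P_+$ and $P_-$ differ by $\rho_0s_0+\rho_1s_1$. Hence
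$$\rho_0s_0+\rho_1s_1\le2b.\tag{4}$$
The expected excess risk over $h_\pm$, averaged over the two signs, equals
$$\frac{p_0(1-\omega)(1-s_0)+p_1(1-s_1)}2\ \ge\ \frac12\sum_ap_a(1-s_a)-\eta.\tag{5}$$

If $2bp_1<\eta$, choose $t_a=p_a^2/(p_0^2+p_1^2)$. Then (4) reads $\sum_ap_as_a\le2b(p_0^2+p_1^2)/\eta$, so (5) is at least $\Phi(b)-\eta$. Otherwise choose $t_0=1$. Then $s_0\le\min\{1,2bp_0/\eta\}$ and $s_1\le1$, which gives the same conclusion. ∎

## Appendix B. Upper bounds proofs

### B.1 Concentration tools

We use two standard facts, in which $O(\cdot)$ hides universal constants. Each holds with probability at least $1-\delta$.

- **VC inequality** (Boucheron et al., 2005, Section 3). For a class of $\{0,1\}$-valued functions $\phi$ of VC dimension at most $d$ and $N$ i.i.d. points,
$$\sup_\phi\Big|\sum_{i=1}^N\big(\phi(Z_i)-\mathbb E\phi\big)\Big|=O\Big(\sqrt{N(d+\log(2/\delta))}\Big).$$
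- **Bernstein's inequality.** For $N\sim\mathrm{Bin}(n,q)$, we have $|N-nq|=O\big(\sqrt{nq\log(2/\delta)}+\log(2/\delta)\big)$.

### B.2 Concentration under corruption

**Proof of Lemma 11.** Let $\ell=d+\log(2/\delta)\le np_0$. We apply the facts above seven times, each with failure probability $\delta/7$.

Let $I$ be the set of unmarked indices in the malicious model, and the set of all indices in the nasty model. In both models $I$ is independent of the clean sample. Define *ideal* estimates by the formulas for $\hat{\mathcal R}$ and $\hat\gamma_a$, summing only over the clean points $(x_i^c,a_i^c,y_i^c)$ with $i\in I$.

*Step 1: the ideal estimates.* Let $J_a\subseteq I$ index the clean points in $E_a$. Then $|J_a|\sim\mathrm{Bin}(n,\kappa p_a)$, so $|J_a|=\kappa np_a+O(\sqrt{np_a\ell})$. Given $J_a$, the corresponding inputs are i.i.d. from $P(\cdot\mid E_a)$. The VC inequality gives, uniformly in $h$,
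$$\sum_{i\in J_a}\Big(h(x_i^c)-\frac12\Big)=\kappa np_a\Big(\gamma_a(h)-\frac12\Big)+O\big(\sqrt{np_a\ell}\big).$$
Since $\kappa\ge1/2$, the ideal estimate of $\gamma_a$ has error $O(\sqrt{\ell/(np_0)})$. The loss class also has VC dimension $d$. The same argument with $I$ in place of $J_a$ shows that the ideal estimate of $\mathcal R$ has error $O(\sqrt{\ell/n})$.

*Step 2: the effect of the adversary.* The actual and ideal sums differ by the contributions of $K$ points. In the malicious model these are the inserted points, and $K=|\mathfrak M|$. In the nasty model they are the inserted and the removed points, and $K=2|\mathfrak M|$. In both cases
$$\frac K{\kappa n}=\frac\eta\alpha\cdot\frac{|\mathfrak M|}n=\eta+O\Big(\sqrt{\alpha\ell/n}+\ell/n\Big).$$
The error term is always $O(\sqrt{\ell/n})$. When $\eta\le p_0$ it is $O(\sqrt{p_0\ell/n})$, because $\alpha\le\eta$.

Let $t_a$ be the fraction of these $K$ points that lie in $E_a$, with $t_a=0$ if $K=0$. The events $E_0,E_1$ are disjoint, so $t_0+t_1\le1$. Each point contributes $\pm\frac12$ to any sum in which it appears. Thus $\hat{\mathcal R}$ differs from its ideal version by at most $K/(2\kappa n)$, and $\hat\gamma_a$ by at most $t_aK/(2\kappa np_a)$.

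Adding the errors from the two steps proves the displayed bounds for a large enough $C$. The bound on $\hat{\mathcal D}$ follows from $t_0/p_0+t_1/p_1\le1/p_0$. ∎

### B.3 Proofs of the upper bound theorems

We work on the event of Lemma 11.

**Proof of Theorem 7.** The empirical objective is uniformly within $(\eta_n+\lambda\rho_n)/2$ of the true one. Its minimizer therefore has excess at most $\eta_n+\lambda\rho_n$. If $\eta>p_0$, use the bound on $\hat{\mathcal R}$ together with $0\le\mathcal D\le1$. ∎

**Proof of Proposition 8.** Take $\delta=1/n$. The proof of Lemma 11 gives $N_a/(\kappa n)=p_a+\eta t_a+o(1)$. Let $\tilde\gamma_a$ be the estimate obtained by replacing $p_a$ with some $\hat p_a$ that is bounded away from 0. Then
$$\hat p_a(\tilde\gamma_a-\gamma_a)=p_a(\hat\gamma_a-\gamma_a)+(p_a-\hat p_a)\big(\gamma_a-\tfrac12\big).$$
Hence, uniformly over $\mathcal H$,
$$|\tilde\gamma_a-\gamma_a|\le\frac{\eta t_a+|\hat p_a-p_a|}{2\hat p_a}+o(1).\tag{6}$$

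The ordinary empirical rate corresponds to $\hat p_a=N_a/(\kappa n)$, for which (6) is at most $\eta t_a/p_a+o(1)$. The ordinary empirical risk has uniform error at most $\alpha+o(1)$. The excess in (a) is therefore at most $2\alpha+2\lambda\rho+o(1)\le2\Lambda+o(1)$.

In (b), $\hat p_a=p_a-\eta(1-t_a)+o(1)$, so (6) is at most $\eta/(2(p_a-\eta))+o(1)$. Sum over $a$ and argue as for Theorem 7. ∎

**Proof of Theorem 9.** (a) Any $h$ with $\mathcal D(h)\le\tau$ is feasible. Thus $\hat{\mathcal R}(\hat h_\tau)\le\hat{\mathcal R}(h)$, which gives the bound on the risk. Also $\mathcal D(\hat h_\tau)\le\hat{\mathcal D}(\hat h_\tau)+\rho_n/2\le\tau+\rho_n$.

(b) For every $h\in\mathcal H$,
$$\hat{\mathcal D}(h^*)\le\mathcal D(h^*)+\rho_n/2\le\mathcal D(h)+\rho_n/2\le\hat{\mathcal D}(h)+\rho_n .$$
So $h^*$ is feasible for the first learner, and $\mathcal R(\hat h)\le\mathcal R(h^*)+\eta_n$. Moreover,
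$$\mathcal D(\hat h)\le\hat{\mathcal D}(\hat h)+\rho_n/2\le\hat{\mathcal D}(h^*)+3\rho_n/2\le\mathcal D(h^*)+2\rho_n .$$
Exchanging the two objectives proves the claim for the second learner. ∎

**Proof of Theorem 10.** Let $\hat h$ be the output of Theorem 9(a) with $\tau=0$. Then
$$\mathcal R(\hat h)\le\mathcal R(h^*)+\eta_n,\qquad\hat{\mathcal D}(\hat h)\le\rho_n/2,\qquad\mathcal D(\hat h)\le\rho_n.$$

(a) Follow $\hat h$ with probability $s=\min\{1,b/\rho\}$, and the trivial classifier otherwise. The resulting classifier has unfairness $s\mathcal D(\hat h)$ and risk $s\mathcal R(\hat h)+(1-s)m$, which gives both bounds.

(b) Let $\theta_a$ be $\hat\gamma_a(\hat h)$ clipped to $[0,1]$. Put $e_a=|\theta_a-\gamma_a(\hat h)|$ and $\zeta=\varepsilon/(4\sqrt{p_0})$. Clipping is a contraction, so
$$e_a\le\frac{\eta t_a}{2p_a}+\zeta,\qquad|\theta_0-\theta_1|\le\frac\rho2+2\zeta .$$

*Step 1: equalize the estimated rates.* Choose $c\in\{0,1\}$ and $\beta\in[0,1]$ with $(1-\beta)\theta_0+\beta c=\theta_1$. Set
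$$g(x,0)=(1-\beta)\hat h(x)+\beta c,\qquad g(x,1)=\hat h(x).$$
Then $|\gamma_a(g)-\theta_1|\le e_a$ for both groups. Also,
$$\mathcal R(g)-\mathcal R(\hat h)\le\mathbb E|g-\hat h|=p_0\beta\,|c-\gamma_0(\hat h)|\le p_0\big(|\theta_1-\theta_0|+e_0\big)\le\eta+2\zeta .$$

*Step 2: shrink each group toward the common rate.* Let $s_a=\min\{1,2bp_a/\eta\}$ and output
$$f(x,a)=s_ag(x,a)+(1-s_a)\theta_1 .$$
Its unfairness satisfies
$$\mathcal D(f)\le s_0e_0+s_1e_1\le b(t_0+t_1)+2\zeta\le b+2\zeta.$$
For the risk, the pointwise inequality $|g-\theta_1|\le g(1-\theta_1)+\theta_1(1-g)$ gives
$$\mathbb E\big[\,|g-\theta_1|\ \big|\ A=a\big]\le2\theta_1(1-\theta_1)+e_a\le\tfrac12+e_a .$$
Hence
$$\mathcal R(f)-\mathcal R(g)\le\sum_ap_a(1-s_a)\big(\tfrac12+e_a\big)\le\Phi(b)+\frac\eta2+\zeta .$$
Adding the three bounds on the risk yields
$$\mathcal R(f)-\mathcal R(h^*)\le\Phi(b)+\tfrac52\eta+\varepsilon+3\zeta\le\Phi(b)+3\eta+2\varepsilon/\sqrt{p_0}.\qquad∎$$
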